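# Exact Convergence Thresholds for COACH With Eligibility Trace Under Sign-of-Advantage Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—The convergence arguments for COACH and E-COACH under advantage feedback assume that the trainer reports the advantage itself. We ask what happens when the trainer reports only its sign, and never gets the sign wrong. For tabular softmax policies, the answer depends on the product $\beta$ of the discount factor and the trace decay. With two actions, convergence to optimality on every MDP holds exactly when $\beta\le1/2$. For each larger $\beta$, a five-state MDP makes the learner oscillate forever. Convergence to a suboptimal policy becomes possible exactly when $\beta>2/3$. With three actions, every $\beta>0$ can fail, whereas $\beta=0$ succeeds for any number of actions. All results concern the sampled, online algorithm started from the uniform policy.

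## 1 Introduction

COACH (MacGlashan et al., 2017) multiplies a trainer's feedback by an eligibility trace of policy gradients. Shah et al. (2021) introduced an episodic variant, E-COACH, and analyzed it under reward, policy, and advantage feedback. Their argument for advantage feedback rests on a cancellation: later advantages have conditional mean zero, so the trace adds nothing to the expected update.

A trainer with a few buttons cannot be expected to produce this cancellation. The robot of MacGlashan et al., for example, received feedback in $\{-1,+1,+4\}$ and used trace decays of at least $0.95$. We therefore consider **sign feedback**,
$$f(s,a)=\operatorname{sign}A^\pi(s,a),\qquad \operatorname{sign}0=0 .$$
This trainer praises every action that improves on the agent's current behavior and blames every action that falls short of it. How long a trace can the agent safely use?

Algorithm 1 is E-COACH with COACH's trace decay $\lambda\in[0,1]$ restored. E-COACH itself is the case $\lambda=1$.

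> **Algorithm 1: E-COACH($\lambda$)**
>
> $\theta\gets0$
>
> **for** episode $k=0,1,2,\ldots$
>
> &emsp; $e_0\gets0$, $\;s_0\sim\mu$
>
> &emsp; **for** $t=0,1,2,\ldots$
>
> &emsp;&emsp; take $a_t\sim\pi_\theta(s_t,\cdot)$; receive $s_{t+1}$ and feedback $f_k(s_t,a_t)$
>
> &emsp;&emsp; $e_{t+1}\gets\lambda e_t+\nabla_\theta\log\pi_\theta(s_t,a_t)$
>
> &emsp;&emsp; $\theta\gets\theta+\alpha_k\gamma^t e_{t+1}f_k(s_t,a_t)$

We classify its behavior in terms of $\beta=\gamma\lambda$, including the boundary cases.

| Actions | $\beta$ | Behavior under sign feedback | Theorem |
|---|---|---|---|
| any number | $0$ | converges to optimality | 1 |
| three | $(0,1)$ | can converge to a suboptimal policy | 2 |
| two | $[0,1/2]$ | converges to optimality | 3 |
| two | $(1/2,2/3]$ | can oscillate forever; if the policy converges, it is optimal | 4, 5 |
| two | $(2/3,1)$ | can oscillate, or converge to a suboptimal policy | 4, 5 |

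The main construction is the oscillation in Theorem 4. To our knowledge, convergence with a trace under quantized advantage feedback has not been analyzed before. Section 7 compares the closest results.

## 2 Background

Let $\langle S,\mathcal A,T,R,\gamma\rangle$ be a finite MDP with $\gamma\in(0,1)$ and a start distribution $\mu$ of full support. We use the usual $V^\pi$, $Q^\pi$, $A^\pi=Q^\pi-V^\pi$ and $V^*$. The unnormalized visitation measure is $d^\pi(s)=\sum_t\gamma^t\mathbb P(s_t=s)\ge\mu(s)$. We write $T_aW(s)=\sum_{s'}T(s'\mid s,a)W(s')$. A *terminal* state is absorbing and has zero rewards, so its feedback is zero.

Policies are tabular softmax: $\pi_\theta(s,a)\propto e^{\theta(s,a)}$. Let $\theta_k$ and $\pi_k$ be the parameter and policy at the start of episode $k$. The updates within an episode are absolutely summable, and their limit defines $\theta_{k+1}$. A subscript $k$ denotes evaluation at $\pi_k$. The trainer judges the whole episode against $\pi_k$, so sign feedback is $f_k=\operatorname{sign}A_k$.

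The learning rates are deterministic and positive, with
$$H_k:=\sum_{j<k}\alpha_j\to\infty,\qquad \|\alpha\|^2:=\sum_k\alpha_k^2<\infty .$$
*Convergence to optimality* means $V_k\to V^*$ almost surely.

### 2.1 The Update Over One Episode

A decaying trace acts as a discount (Baxter & Bartlett, 2001). Accordingly, define the values of the feedback at discount $\beta$:
$$G_k(s,a)=f_k(s,a)+\beta T_aW_k(s),\qquad W_k(s)=\sum_a\pi_k(s,a)G_k(s,a).$$
Put
$$h_k(s,a)=d_k(s)\pi_k(s,a)\big(G_k(s,a)-W_k(s)\big),\qquad \tilde\theta_k=\sum_{j<k}\alpha_jh_j .$$
Lemmas 1–4 hold for any uniformly bounded feedback tables $f_k$ fixed at the start of each episode.

**Lemma 1:** The error $N_k=\theta_k-\tilde\theta_k$ converges almost surely. There is also a constant $K$ such that, for $0<\zeta\le1$, the event
$$\mathcal E_\zeta=\Big\{\sup_k\big(\|N_k\|_1+\alpha_k\|h_k\|_1+\alpha_k\big)\le\zeta\Big\}$$
has probability at least $1-K\|\alpha\|/\zeta$.

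**Proof:** Write $\theta_{k+1}=\theta_k+\alpha_kZ_k$. Each score $\nabla\log\pi$ has $\ell_1$ norm at most $2$, so $\|e_{t+1}\|_1\le2(t+1)$. Thus $Z_k$ has uniformly bounded conditional second moment.

Consider a copy of the episode in which the policy and scores are frozen at $\theta_k$. Exchanging the order of summation, as in Shah et al., its mean update direction is
$$\mathbb E\sum_i\gamma^i\nabla\log\pi_k(s_i,a_i)\sum_{j\ge0}\beta^jf_k(s_{i+j},a_{i+j})=h_k .$$

Couple the two episodes maximally at each step. By step $t$, the true parameter has moved by $O(\alpha_k(t+1)^2)$. The softmax and its score are Lipschitz. Hence the trajectories differ by step $t$ with probability $O(\alpha_k(t+1)^3)$, and when they agree their traces differ by $O(\alpha_k(t+1)^3)$. The conditional mean of $Z_k$ therefore differs from $h_k$ by $O(\alpha_k\sum_t\gamma^t(t+1)^4)=O(\alpha_k)$.

So $N_k$ is a martingale with second moment $O(\|\alpha\|^2)$, plus a series whose absolute sum is $O(\|\alpha\|^2)$. Martingale convergence and Doob's inequality give the two claims. $\Box$

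**Lemma 2:** If $\sum_ah_k(s,a)\pi_k(s,a)A_k(s,a)\ge0$ for all $s$ and $k$, then $V_k$ converges almost surely.

**Proof:** By the policy gradient theorem (Sutton et al., 1999), $\partial V(s_0)/\partial\theta(s,a)=d_{s_0}(s)\pi(s,a)A(s,a)$, where $d_{s_0}\ge0$ is the visitation measure from $s_0$. Thus $\nabla V_k(s_0)\cdot h_k\ge0$.

The Hessian in $\theta$ is bounded, since $V$ is smooth on the compact set of policies and the softmax has bounded derivatives. The estimates in Lemma 1 then give $\mathbb E[V_{k+1}(s_0)\mid\text{past}]\ge V_k(s_0)-K\alpha_k^2$. So $V_k(s_0)+K\sum_{j<k}\alpha_j^2$ is a bounded submartingale. $\Box$

When $V_k$ converges, so does $A_k$, and the limit satisfies $\max_aA_\infty(s,a)\ge0$. By the Bellman optimality equation, it then suffices to prove $A_\infty\le0$. This two-step plan follows Agarwal et al. (2021).

## 3 E-COACH Under Sign Feedback With Many Actions

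Fix a state $s$ and suppress it from the notation. Define
$$y_k(a)=e^{-\tilde\theta_k(a)},\qquad \tau_k=\frac{\alpha_kd_k}{\sum_be^{\theta_k(b)}} .$$
Then $\pi_k(a)\propto e^{N_k(a)}/y_k(a)$. Also $\prod_ay_k(a)=1$, because $\sum_ah_k(a)=0$.

**Lemma 3:** Almost surely, $\sum_k\tau_k=\infty$ and
$$y_{k+1}(a)-y_k(a)=c_k(a)\,\tau_k\big(W_k-G_k(a)\big),\tag{1}$$
where the factors $c_k(a)$ are bounded away from $0$ and $\infty$. On $\mathcal E_\zeta$, they lie in $[e^{-\zeta},e^\zeta]$.

**Proof:** The mean value theorem gives (1) with $c_k(a)=\exp(N_k(a)-\vartheta\alpha_kh_k(a))$ for some $\vartheta\in[0,1]$.

If $\sum\tau_k<\infty$, then (1) bounds all $y_k(a)$ above. Their product is one, so they are also bounded away from zero. Then $\theta_k(s,\cdot)$ is bounded and $\tau_k/\alpha_k$ is bounded below, contradicting $\sum\alpha_k=\infty$. $\Box$

### 3.1 Without a Trace

**Theorem 1:** If $\lambda=0$, Algorithm 1 converges to optimality under sign feedback on every MDP.

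**Proof:** Here $G_k=f_k$ and $|W_k|\le1$, so $(f_k(a)-W_k)A_k(a)\ge0$. Lemma 2 applies.

Suppose that $A_\infty(a^*)>0$ at some state. Eventually $f_k(a^*)=1$. Since $y_k(a^*)$ stays positive, (1) shows that it is bounded and that $\sum_k\tau_k(1-W_k)<\infty$. Writing $W_k-f_k(a)=(1-f_k(a))-(1-W_k)$ in (1), we obtain, for every $a$,
$$y_k(a)=(\text{a convergent sequence})+\sum_{j<k}c_j(a)\tau_j(1-f_j(a)).$$

Let $U$ be the set of actions with $\sum_j\tau_j(1-f_j(a))<\infty$. It contains $a^*$. For $a\notin U$, we have $y_k(a)\to\infty$, and so $\pi_k(a)=o(\pi_k(a^*))$.

In the identity $\sum_a\pi_k(a)A_k(a)=0$, actions outside $U$ therefore cannot cancel the contribution of $a^*$. For every large $k$, some action in $U$ must have negative advantage, so $\sum_{a\in U}(1-f_k(a))\ge2$. By the definition of $U$, this forces $\sum\tau_k<\infty$, contradicting Lemma 3. $\Box$

### 3.2 With Any Positive Trace

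A very bad action can give a mediocre action positive advantage. For exact policy gradient, this causes a temporary plateau (Mei et al., 2020). Under sign feedback, any trace can make the plateau permanent.

**Theorem 2:** For every $\gamma$ and every $\lambda>0$, there is a two-state, three-action MDP on which Algorithm 1 under sign feedback converges to a suboptimal policy with probability at least $1-K\|\alpha\|$. Here $K$ depends only on $\gamma$ and $\lambda$.

**Proof:** Take a state $s$ and a terminal state, with $\mu$ uniform. At $s$, action 1 waits there and pays $0$. Action 2 terminates and pays $1$. Action 3 terminates and pays $-M$, where $M=20/\beta$. Then
$$V^\pi(s)=\frac{\pi(2)-M\pi(3)}{1-\gamma\pi(1)}\in(-M,1).$$
So action 2 is always praised and action 3 is always blamed. Waiting has advantage $-(1-\gamma)V^\pi(s)$ and is praised whenever $\pi(2)<M\pi(3)$. In that case,
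$$G=(1+\beta W,\;1,\;-1),\qquad W=\frac{1-2\pi(3)}{1-\beta\pi(1)} .$$

Work on $\mathcal E_\zeta$ with $\zeta$ sufficiently small. We claim that, for all $k$,
$$0\le y_k(3)-y_k(2)\le\frac{15}{\beta}\big(y_k(2)-y_k(1)\big).\tag{2}$$
This holds at $k=0$. If it holds at $k$, then $y_k(1)\le y_k(2)\le y_k(3)\le16y_k(2)/\beta$. Hence
$$\pi_k(3)\le e^{2\zeta}/3\le3/8,\qquad \pi_k(2)/\pi_k(3)\le16e^{2\zeta}/\beta<M .$$
So waiting is praised and $W_k\ge1/4$. By (1), $y(2)-y(1)$ increases by $\tau_k(\beta W_k+O(\zeta))\ge\beta\tau_k/5$. Meanwhile, $y(3)-y(2)$ increases by $\tau_k(2+O(\zeta))\in[0,3\tau_k]$. This preserves (2).

Since $\sum\tau_k=\infty$, both $y_k(2)$ and $y_k(3)$ tend to infinity. The product of the three coordinates is one, so $\pi_k(1)\to1$. Thus $V_k(s)\to0$, while $V^*(s)=1$. $\Box$

## 4 E-COACH Under Sign Feedback With Two Actions

Let $\mathcal A=\{0,1\}$. At each state, put
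$$p=\pi(1),\quad x=\theta(1)-\theta(0),\quad \Delta=Q(1)-Q(0),\quad D=G(1)-G(0).$$
Sign feedback now simply identifies the better action. With $\sigma=\operatorname{sign}\Delta$, we have $f(1)=\sigma=-f(0)$ and
$$D=2\sigma+\beta(T_1W-T_0W),\qquad |W|\le\omega:=\frac1{1-\beta}.\tag{3}$$

We use the coordinate $u=\psi(x):=x+\sinh x$. It satisfies $\psi'(x)=1/(2p(1-p))$ and $|u|/2\le\psi'(x)\le2+|u|$. Consequently,
$$\frac1{4+2|u|}\le\min(p,1-p)\le\frac2{|u|}.\tag{4}$$
The next lemma says that $u$ integrates the signal $dD$. It is a quantitative form of the observation that policy gradient unlearns as slowly as it learns (Laroche & Tachet des Combes, 2022).

**Lemma 4:** At each state, $u_k-\sum_{j<k}\alpha_jd_jD_j=o(H_k)$ almost surely. On $\mathcal E_\zeta$, this difference is $O(\zeta(1+H_k))$, uniformly in $k$.

**Proof:** Let $\tilde x_k=\tilde\theta_k(1)-\tilde\theta_k(0)$. Then
$$\tilde x_{k+1}-\tilde x_k=\alpha_kd_kD_k/\psi'(x_k).\tag{5}$$
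On $\mathcal E_\zeta$, both $\tilde x_k$ and $\tilde x_{k+1}$ are within $\zeta$ of $x_k$. Since $|(\log\psi')'|\le1$,
$$\psi(\tilde x_{k+1})-\psi(\tilde x_k)=\alpha_kd_kD_k(1+O(\zeta)),\qquad |u_k-\psi(\tilde x_k)|\le\zeta e^\zeta(2+|\psi(\tilde x_k)|).$$
Summing proves the second claim. For the first, add $\lim_k(x_k-\tilde x_k)$ to every $\tilde x_k$. For each $\zeta>0$, the same estimates then hold from some episode on. $\Box$

We need one more fact for the boundary values of $\beta$.

**Lemma 5:** Under sign feedback with $\beta>0$, the following holds almost surely. If $D_k(s)\ge\beta T_0(\omega-W_k)(s)$ for all large $k$, then $p_k(s)\to1$.

**Proof:** In every state, some action has nonpositive feedback. Hence
$$\omega-W_k\ge1-\sum_a\pi_k(a)f_k(a)\ge\min(p_k,1-p_k).$$
By (4) and Lemma 4, eventually $D_k(s)\ge c/(1+H_k)$ for some $c>0$. So $\sum_k\alpha_kD_k(s)=\infty$. By (5), $\tilde x_k(s)$ is eventually increasing. If it were bounded, $\psi'(x_k(s))$ would be bounded too, and (5) would give a contradiction. $\Box$

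### 4.1 Convergence Up to One Half

**Theorem 3:** If $\beta\le1/2$, Algorithm 1 converges to optimality under sign feedback on every two-action MDP. If $\beta<1/2$, then $\|V^*-V_k\|_\infty=O(1/H_k)$ almost surely.

**Proof:** We have $\beta\omega\le1$. When $\sigma=1$, (3) gives
$$D\ge2(1-\beta\omega)+\beta T_0(\omega-W)\ge0.\tag{6}$$
The case $\sigma=-1$ is symmetric. Therefore $\sum_ah\pi A=2dp^2(1-p)^2D\Delta\ge0$, and $V_k$ converges by Lemma 2.

If $\Delta_\infty(s)=0$, both limiting advantages at $s$ vanish. If $\Delta_\infty(s)>0$, then (6) eventually holds at $s$. For $\beta<1/2$, Lemma 4 and (4) give $1-p_k(s)=O(1/H_k)$. For $\beta=1/2$, Lemma 5 gives $p_k(s)\to1$. Negative $\Delta_\infty(s)$ is symmetric. Thus $A_\infty\le0$.

The rate follows from the telescoping identity $V^*(s_0)-V^\pi(s_0)=-\sum_sd^\pi_{s_0}(s)\sum_a\pi(s,a)A^*(s,a)$. $\Box$

### 4.2 Oscillation Above One Half

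**Theorem 4:** For every $\gamma,\lambda$ with $\beta>1/2$, there is a five-state, two-action MDP whose unique optimal policy takes action 1 everywhere, and which has states $\mathsf c,\mathsf b$ with the following property. Under sign feedback, with probability at least $1-K\|\alpha\|$,
$$\liminf_kp_k(\mathsf c)=0,\qquad\limsup_kp_k(\mathsf c)=1,\qquad\lim_kp_k(\mathsf b)=0,$$
and $V_k(\mathsf c)$ does not converge. Here $K$ depends only on $\gamma$ and $\lambda$.

The mechanism is as follows. While the agent acts poorly at $\mathsf c$, two gate states send it often to $\mathsf b$, where it learns a habit that is correct at the time. Once it masters $\mathsf c$, the gates close and the habit becomes wrong. Visits to $\mathsf b$ are now too rare to undo the habit. The correct action at $\mathsf c$ leads to $\mathsf b$, so the trace carries the blame back and the agent unlearns $\mathsf c$. The gates then reopen.

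**Proof:** Set
$$\kappa=\frac\beta{1-\beta}>1,\qquad\delta=\kappa-1,\qquad r=\frac1{2\kappa}.$$
Take $\epsilon>0$ sufficiently small, and let $\nu=\epsilon^3$ and $\eta=\epsilon^4$. Constants in $O(\cdot)$ depend only on $\gamma$ and $\beta$. Let $q_\pm$ be the value of $p$ at $u=1\pm\epsilon$. Let $\chi=(q_+-q_-)/2$, which is of exact order $\epsilon$. The MDP is:

| State | $\mu$ | Action 1 leads to | Reward | Action 0 leads to | Reward |
|---|---|---|---|---|---|
| $\mathsf c$ | $\nu$ | $\mathsf b$ | $1$ | $\mathsf z$ | $0$ |
| $\mathsf g_\pm$ | $1/3$ each | $\mathsf c$ w.p. $\eta$, else $\mathsf z$ | $-\gamma\eta q_\pm$ | $\mathsf b$ w.p. $r$, else $\mathsf z$ | $0$ |
| $\mathsf b$ | $\nu$ | $\mathsf g_-$ w.p. $\eta$, else $\mathsf b$ | $-\gamma^2\eta^2\chi$ | $\mathsf g_+$ w.p. $\eta$, else $\mathsf b$ | $0$ |
| $\mathsf z$ | $1/3-2\nu$ | $\mathsf z$ | $0$ | $\mathsf z$ | $-\eta^2$ |

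We write $p_{\mathsf c},p_\pm,p_{\mathsf b},p_{\mathsf z}$ for the probabilities of action 1, and similarly for $\sigma$.

*Step 1: the trainer's signs.* For every policy, the Bellman equations give
$$V(\mathsf z)=O(\eta^2),\qquad V(\mathsf g_\pm)=O(\eta+|V(\mathsf b)|),\qquad V(\mathsf b)=O\big(\eta^2+\eta\max_\pm|V(\mathsf g_\pm)|\big).$$
Hence $V(\mathsf b)=O(\eta^2)$ and $V(\mathsf c)=p_{\mathsf c}+O(\eta^2)$. In turn, $V(\mathsf g_\pm)=\gamma\eta p_\pm(p_{\mathsf c}-q_\pm)+O(\eta^2)$. It follows that $\sigma_{\mathsf c}=\sigma_{\mathsf z}=1$ always, and that
$$\Delta(\mathsf g_\pm)=\gamma\eta\,[\,p_{\mathsf c}-q_\pm+O(\eta)\,],\tag{7}$$
$$\Delta(\mathsf b)=\gamma^2\eta^2\,[\,p_-(p_{\mathsf c}-q_-)-p_+(p_{\mathsf c}-q_+)-\chi+O(\eta)\,].\tag{8}$$
If both $p_\pm$ are within $2\epsilon^2$ of $0$, the bracket in (8) is $-\chi+O(\epsilon^2)<0$. If both are within $2\epsilon^2$ of $1$, it is $\chi+O(\epsilon^2)>0$. Both statements hold for every $p_{\mathsf c}$, which is the reason for using two gates.

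Under the all-ones policy, every $\Delta$ is positive. That policy is therefore uniquely optimal.

*Step 2: the learner's signals.* Define $P=(W(\mathsf z)-W(\mathsf b))/(2\omega)\in[-1,1]$. State $\mathsf z$ is absorbing, and $\mathsf b$ is left with probability $\eta$. Thus
$$P=\tfrac12\big[(2p_{\mathsf z}-1)-(2p_{\mathsf b}-1)\sigma_{\mathsf b}\big]+O(\eta).\tag{9}$$
By (3),
$$D(\mathsf c)=2-2\kappa P,\quad D(\mathsf g_\pm)=2\sigma_\pm+P+O(\eta),\quad D(\mathsf b)=2\sigma_{\mathsf b}+O(\eta),\quad D(\mathsf z)=2.\tag{10}$$
The flow equations for $d$ give
$$d(\mathsf c)=\nu+O(\eta),\quad d(\mathsf g_\pm)=\tfrac13+O(\eta),\quad d(\mathsf b)=\frac{\gamma r}{1-\gamma}\cdot\frac{2-p_+-p_-}{3}+O(\nu).\tag{11}$$
Here $\gamma r/(1-\gamma)\ge1/2$, because $\gamma\ge\beta$.

*Step 3: removing the noise.* From now on, $t$ is a continuous time in which episode $k$ occupies $[\nu H_k,\nu H_{k+1})$. Define continuous curves by $X(0)=-1$ and $Y_\pm(0)=B(0)=0$, with the following slopes on that interval:
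$$\dot X=d_k(\mathsf c)D_k(\mathsf c)/\nu,\qquad\dot Y_\pm=3d_k(\mathsf g_\pm)D_k(\mathsf g_\pm),\qquad\dot B=d_k(\mathsf b)D_k(\mathsf b).$$
All slopes are $O(1)$. Work on $\mathcal E_\zeta$, with $\zeta$ a sufficiently small multiple of $\epsilon\nu$. By Lemma 4, throughout episode $k$,
$$|u_k(\mathsf c)-1-X|,\quad|3\nu u_k(\mathsf g_\pm)-Y_\pm|,\quad|\nu u_k(\mathsf b)-B|\quad\le\quad\epsilon(1+t).\tag{12}$$
Likewise, $\nu u_k(\mathsf z)\ge t/2-\epsilon(1+t)$.

Let $m=m(t)=4\epsilon(1+t)$. Call the gates *open* if both $Y_\pm\le-m$, and *closed* if both $Y_\pm\ge m$. Say that the *habit is formed* if $B\le-m$ and $t\ge m$. By (4), (7)–(9) and (12):

- If $|X|\ge m$, then $|u_k(\mathsf c)-1|\ge3\epsilon$ and $\sigma_\pm=\operatorname{sign}X$.
- Open gates have $p_\pm\le2\epsilon^2$, so $\sigma_{\mathsf b}=-1$. Closed gates have $1-p_\pm\le2\epsilon^2$, so $\sigma_{\mathsf b}=1$.
- If the habit is formed, then $p_{\mathsf b}$ and $1-p_{\mathsf z}$ are $O(\epsilon^2)$, so $P=(1+\sigma_{\mathsf b})/2+O(\epsilon^2)$.

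Substituting into (10) and (11) gives three rules.

**(R1)** If $|X|\ge m$, then $\operatorname{sign}(X)\dot Y_\pm\ge1/2$ and $\dot Y_+-\dot Y_-=O(\epsilon)$.

**(R2)** With open gates, $\dot B\le-1/2$. With closed gates, $\dot B=O(\epsilon)$.

**(R3)** If the habit is formed, the slopes are as follows, up to $O(\epsilon)$.

| Gates | $\dot X$ | $\dot Y_\pm$ when $X\le-m$ | $\dot Y_\pm$ when $X\ge m$ |
|---|---|---|---|
| open | $2$ | $-2$ | $2$ |
| closed | $-2\delta$ | $-1$ | $3$ |

*Step 4: each round triples the amplitude.* Put $\xi=\sqrt\epsilon$ and $\ell=1+2/\delta$. Say that time $t$ *starts a round of size $a$* if
$$X(t)=-a,\qquad|Y_\pm(t)|\le\xi a,\qquad B(t)\le0,\qquad1+t\le(\ell+1)a.\tag{13}$$
Time $0$ starts a round of size $1$. We show that each round is followed by one of size $(3+O(\xi))a$.

Measure time from the start of the round, and divide time, $m$ and all the curves by $a$. Slopes are unchanged. On the time interval $[0,\ell+1]$, we have $m=O(\epsilon)$, so $m\le\xi$. Also $\dot m=4\epsilon$. The round has four phases.

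1. *The gates open.* We have $X\le-1/2$ for a time bounded below independently of $\epsilon$. By (R1), the gates are open from time $4\xi$. By (R2), after a further time $O(\xi)$ we have $B\le-\xi$, and the habit is formed. Every curve has moved by $O(\xi)$.

2. *The agent learns $\mathsf c$.* While the gates stay open, $B$ keeps falling, so (R3) applies. Thus $X$ rises at rate $2+O(\epsilon)$. It crosses the band $|X|<m$ once, at time $1/2+O(\xi)$, and spends time $O(\epsilon)$ there. Before the crossing, both $Y_\pm$ fall to $-1+O(\xi)$. Afterward, they rise at rate $2+O(\epsilon)$. The first return of either to $-m$ is at time $1+O(\xi)$. At that time,
$$X=1+O(\xi),\qquad Y_\pm=O(\xi),\qquad B\le-\tfrac12+O(\xi).$$

3. *The gates close.* Since $X$ is near $1$, (R1) brings both $Y_\pm$ above $m$ within time $O(\xi)$.

4. *The agent unlearns $\mathsf c$.* While the gates stay closed, (R2) keeps $B\le-1/3$, so (R3) applies. Thus $X$ falls at rate $2\delta+O(\epsilon)$. It crosses the band once, at time $1+1/(2\delta)+O(\xi)$, and spends time $O(\epsilon)$ there. Before the crossing, both $Y_\pm$ rise to $3/(2\delta)+O(\xi)$. Afterward, they fall at rate $1+O(\epsilon)$. The first return of either to $m$ is at time $\ell+O(\xi)$. At that time, $X=-3+O(\xi)$.

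End the round there. The total time spent in the band was $O(\epsilon)$, so (R1) gives $|Y_+-Y_-|\le2\xi+O(\epsilon)$. One of the two curves equals $m=O(\epsilon)$. Since $\epsilon=\xi^2$,
$$|Y_\pm|\le2\xi+O(\xi^2)\le\xi|X|.$$
We also have $B\le-1/3$. In the original units, the new size $a'$ lies in $[2a,4a]$, and the new time satisfies $1+t'\le2(\ell+1)a\le(\ell+1)a'$. So (13) holds again.

*Step 5: conclusion.* The rounds continue forever, and their sizes tend to infinity. In a round of size $a$, the errors in (12) are $O(\epsilon a)$. Hence $u_k(\mathsf c)\to-\infty$ along the starts of rounds, and $u_k(\mathsf c)\to+\infty$ along the ends of phase 2. This proves the claims about $p_k(\mathsf c)$ and about $V_k(\mathsf c)=p_k(\mathsf c)+O(\eta^2)$.

Finally, a round of size $a$ ends with $B\le-a/3$. During the next round, $B$ exceeds its starting value by at most $O(\xi a)$. By (12), $u_k(\mathsf b)\to-\infty$. $\Box$

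The oscillation does not depend on the discontinuity of the sign. Rules (R1)–(R3) use the exact feedback at a state only when $|\Delta|\ge\eta^3$ there. At smaller gaps, the feedback may be any value in $[-1,1]$.

### 4.3 Suboptimal Limits

The failure just above one half cannot be found by examining limit policies.

**Theorem 5:** Consider two-action MDPs under sign feedback.

(a) If $\beta\le2/3$, then almost surely, on the event that $\pi_k$ converges, its limit is optimal.

(b) If $\beta>2/3$, there is a three-state MDP on which $\pi_k$ converges almost surely to a suboptimal policy.

**Proof:** (a) Suppose $\pi_k\to\pi_\infty$. Choose a subsequence along which $H_k^{-1}\sum_{j<k}\alpha_jf_j$ converges, and call the limit $\bar f$. Let $\bar G,\bar W,\bar D$ be computed from $\pi_\infty$ and $\bar f$.

The quantity $dD$ is linear in $f$, with coefficients continuous in $\pi$. Lemma 4 therefore gives $u_k/H_k\to d_\infty\bar D$ along the subsequence. Thus $\bar D>0$ implies $p_\infty=1$, and $\bar D<0$ implies $p_\infty=0$. Since $\bar f(s,0)+\bar f(s,1)=0$,
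$$\bar W(s)=\max_a\bar G(s,a)\ge\tfrac\beta2(T_0\bar W+T_1\bar W)(s).\tag{14}$$
Applying (14) at a minimizing state shows that $\bar W\ge0$. Also $\bar W\le\omega$.

By symmetry, it suffices to show that $\Delta_\infty(s)>0$ implies $p_\infty(s)=1$. At such a state, $\bar f(s,1)=1$, so
$$\bar D(s)\ge2-\beta\omega+\beta T_1\bar W(s).$$
This is positive, and we are done, unless $\beta\omega=2$ and $T_1\bar W(s)=0$.

In that remaining case, let $S_0=\{s':\bar W(s')=0\}$. By (14), $S_0$ is closed under both actions and $\bar f=0$ on it. Hence $\Delta_\infty=0$ on $S_0$, since otherwise the feedback would eventually be a nonzero constant. So $V_\infty$ solves the Bellman equation of *every* policy on $S_0$. All actions there are tied under every policy, and $W_k=0$ on $S_0$ for all $k$.

Action 1 leads from $s$ into $S_0$. For large $k$, therefore,
$$D_k(s)=2-\beta T_0W_k(s)=\beta T_0(\omega-W_k)(s).$$
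Lemma 5 gives $p_\infty(s)=1$.

(b) Take states $s$ and $\mathsf z$ and a terminal state, with $\mu$ uniform. At $s$, action 1 terminates and pays $1$, while action 0 leads to $\mathsf z$ and pays $0$. State $\mathsf z$ is absorbing, with rewards $0$ for action 1 and $-1$ for action 0. Action 1 is always strictly better at both states.

We have $D_k(\mathsf z)=2$, so Lemma 4 gives $p_k(\mathsf z)\to1$ and $W_k(\mathsf z)\to\omega$. Then $D_k(s)\to2-\beta\omega<0$, so $p_k(s)\to0$. At the terminal state $h_k=0$, and the policy converges by Lemma 1. $\Box$

Part (b) is an instance of the *positive circuits* described by Knox and Stone (2015) and Ho et al. (2015): the agent prefers continued praise to finishing the task. Part (a) gives the exact point at which this can produce a wrong limit.

## 5 E-COACH Under Graded Feedback

A trainer may have buttons of several strengths. Call feedback *$\rho$-graded* if it always has the sign of the advantage and its nonzero magnitudes lie in $[1,\rho]$.

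**Theorem 6:** Algorithm 1 converges to optimality for every two-action MDP, every $\rho$-graded trainer and every admissible learning-rate schedule if and only if $\beta\le1/(1+\rho)$.

**Proof:** Redefine $\omega=\rho/(1-\beta)$, so that the condition reads $\beta\omega\le1$. We still have $|W|\le\omega$, and $f(1)-f(0)\ge2$ when $\Delta>0$. Also $\omega-W\ge\rho-\sum_a\pi(a)f(a)\ge\min(p,1-p)$. So (6) and Lemma 5 hold, and the proof of Theorem 3 applies.

If $\beta\omega>1$, use the MDP of Theorem 4 with $\kappa=\beta\omega$. Give feedback of magnitude $\rho$ at $\mathsf b$ and $\mathsf z$, and of magnitude $1$ elsewhere. Equations (7)–(11) are unchanged, except that $D(\mathsf b)$ and $D(\mathsf z)$ gain a factor $\rho$. The lower bound on $\gamma r/(1-\gamma)$ becomes $1/(2\rho)$. The two factors of $\rho$ cancel in (R2), so all three rules still hold. $\Box$

## 6 Original COACH

Original COACH omits the factor $\gamma^t$. Suppose its episodes end at an independent time $L$ with $\mathbb P(L\ge t)=\gamma^t$. This replaces $\gamma^t$ in Algorithm 1 by $\mathbf 1\{t\le L\}$.

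The mean update and the coupling estimate in Lemma 1 are unchanged. The second moment remains bounded, because $\|Z_k\|_1=O((L+1)^2)$. No other property of the sampling was used, so all our theorems hold for this form of COACH.

Shah et al. sought one learner for all the feedback schemes a trainer might choose. Once sign feedback is among them, tuning the trace cannot provide it.

**Corollary:** For either algorithm and any $\gamma\in(0,1)$, no $\lambda\in[0,1]$ guarantees convergence to optimality under both reward feedback ($f=R$) and sign feedback.

**Proof:** Theorem 2 excludes $\lambda>0$. For $\lambda<1$, we adapt the discount-mismatch example of Shah et al. Let action 0 pay $(\beta+\gamma)/2$ and terminate. Let action 1 pay $0$ and lead to a state in which both actions pay $1$ and terminate. Then $\Delta=(\gamma-\beta)/2>0$, but under reward feedback $D=-\Delta$. Lemma 4 gives $p_k\to0$. $\Box$

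## 7 Comparison With Other Algorithms

### 7.1 Sign-Based Updates

CACLA (van Hasselt & Wiering, 2007) updates its actor according to the sign of the TD error. The closest convergence theory is for CAPO (Su et al., 2023), which moves selected softmax logits by the sign of their advantage. CAPO converges globally with step sizes that depend on the action probabilities, while its on-policy version with a fixed step size can get stuck. Theorem 1 shows that COACH's score-function update succeeds on-policy with ordinary decreasing learning rates.

Mei and Osband (2026) analyze tabular updates that suppress negative-advantage terms while retaining advantage magnitudes. Yu (2026) uses signs of comparisons between sampled returns and proves local stability results. These analyses do not credit an action with the advantage signs of later actions, which is the source of both thresholds in Section 4.

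### 7.2 Other Oscillating Systems

Cycles of geometrically increasing length are familiar from fictitious play (Shapley, 1964) and unstable queueing networks (Rybko & Stolyar, 1992). Step 4 of Theorem 4 borrows that style of argument. Here the cycle involves a single tabular learner in a fixed MDP, and a trainer who is right about every action.

## 8 Conclusion

An eligibility trace leaves the expected update unchanged under exact advantage feedback, but it can destroy convergence when only the sign is reported. With two actions, the guarantee of convergence ends at $\gamma\lambda=1/2$, and the guarantee that limits are optimal ends at $2/3$. With three actions, only the trace-free algorithm is always safe.

These are worst-case results for tabular policies. The example in Theorem 4 uses very small transition probabilities, and we make no claim about how often oscillation occurs in practice. Theorem 2 uses a terminal state, where feedback stops. We leave open whether short traces are safe with many actions when there are no terminal states or tied action values.

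## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

Baxter, J. and Bartlett, P. L. Infinite-horizon policy-gradient estimation. *JAIR*, 2001.

Ho, M. K., Littman, M. L., Cushman, F., and Austerweil, J. L. Teaching with rewards and punishments: Reinforcement or communication? *CogSci*, 2015.

Knox, W. B. and Stone, P. Framing reinforcement learning from human reward: Reward positivity, temporal discounting, episodicity, and performance. *Artificial Intelligence*, 2015.

Laroche, R. and Tachet des Combes, R. Beyond the policy gradient theorem for efficient policy updates in actor-critic algorithms. *AISTATS*, 2022.

MacGlashan, J., et al. Interactive learning from policy-dependent human feedback. *ICML*, 2017. arXiv:1701.06049.

Mei, J. and Osband, I. Delightful gradients accelerate corner escape. arXiv:2605.11908, 2026.

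Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

Rybko, A. N. and Stolyar, A. L. Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems of Information Transmission*, 1992.

Shah, I., Halpern, D., Asadi, K., and Littman, M. L. Convergence of a human-in-the-loop policy-gradient algorithm with eligibility trace under reward, policy, and advantage feedback. arXiv:2109.07054, 2021.

Shapley, L. S. Some topics in two-person games. In *Advances in Game Theory*, 1964.

Su, H.-E., Chen, Y.-J., Hsieh, P.-C., and Liu, X. Coordinate ascent for off-policy RL with global convergence guarantees. *AISTATS*, 2023.

Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. *NIPS*, 1999.

van Hasselt, H. and Wiering, M. A. Reinforcement learning in continuous action spaces. *IEEE ADPRL*, 2007.

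Yu, H. Ordinal credit assignment: Multi-step reinforcement learning from comparisons alone. arXiv:2605.06375, 2026.
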